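\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Staggered Restart and the Optimal Parallel Rate\\ under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restarted accelerated schemes converge linearly on every $L$-smooth convex
function that grows quadratically, with parameter $\mu$, around its unique
minimizer. The error after $k$ iterations decays like $\exp(-ck\sqrt{\mu/L})$.
We ask how large $c$ can be, for deterministic methods in high dimension, as
$L/\mu\to\infty$. When an iteration may evaluate an arbitrarily large fixed
number of gradients in parallel, we find the exact answer. It is the critical
damping $c^\star$ of the oscillator $\ddot\chi+c\dot\chi+\chi^3=0$ released from
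rest at $\chi=1$, and $11/13\le c^\star\le 6/7$. It is approached by coupled
copies of a momentum method that are restarted in turn. The matching lower bound
shows that growth alone cannot give the classical rate $(1-\sqrt{\mu/L})^k$.
With one gradient per iteration we attain every $c<2\sqrt2-2$, which is within
$3.5\%$ of the best possible; the exact constant in that case remains open.
Neither rate requires knowledge of $\mu$. We also find the exact parallel
constant for functions that are, in addition, strongly convex with a smaller
parameter.
\end{abstract}

\section{Introduction}

Restarting an accelerated gradient scheme is a standard way to obtain linear
convergence. O'Donoghue and Cand\`es \cite{OC} proposed adaptive rules for when
to restart. They explained these rules by viewing the scheme, on a quadratic, as
a damped linear oscillator, for which the best momentum is the one that gives
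critical damping.

Their paper calls a function strongly convex if
\begin{equation}\label{e-growth}
f(x)\ge f^\star+(\mu/2)\|x-x^\star\|^2\quad\mbox{for all }x .
\end{equation}
This condition is now usually called \emph{quadratic growth}. It is all that the
fixed restart argument needs, and it is weaker than the usual definition of
strong convexity, under which $f-(\mu/2)\|\cdot\|^2$ is convex. The benchmark
quoted in \cite{OC} is Nesterov's bound \cite{Nes04}
\begin{equation}\label{e-nes}
f(x^k)-f^\star\le L\big(1-\sqrt{\mu/L}\big)^k\|x^0-x^\star\|^2 ,
\end{equation}
which is proved under the usual definition. The known rates under
(\ref{e-growth}) have the same order $\sqrt{\mu/L}$ in the exponent, with a
smaller constant. It is natural to ask whether this loss is the fault of the
methods, and what the optimal rate under (\ref{e-growth}) really is.

In this paper we show that no deterministic method satisfies (\ref{e-nes}), in
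all dimensions, under (\ref{e-growth}) alone. For large condition numbers the
limit is still set by critical damping, but the oscillator is nonlinear. When it
is under-damped, its trajectory gives the momentum schedule of a restart scheme
that uses several gradients in parallel. When it is over-damped, its energy
certifies a function on which no method is faster. For methods with one gradient
per iteration, our upper and lower bounds on the constant differ by less than
$3.5\%$.

\paragraph{The problem class.}
We minimize a convex function $f:\reals^n\to\reals$ whose gradient is Lipschitz
in the Euclidean norm with a known constant $L$. We scale $f$ so that $L=1$, and
write $q=\mu/L$ and $\Delta=f(x^0)-f^\star$. From now on `strongly convex' has
its usual meaning. For $\theta\in[0,1]$, let $\mathcal F(\theta,q)$ be the class
of such functions that satisfy (\ref{e-growth}) and are $\theta\mu$-strongly
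convex. Thus $\theta=0$ is quadratic growth alone and $\theta=1$ is the
classical strongly convex class.

\paragraph{Rate constants.}
A method with \emph{batch size} $b$ chooses up to $b$ points in each iteration,
and then receives $f$ and $\nabla f$ at all of them. After $k$ iterations it
outputs a point $x^k$. The points may be arbitrary deterministic functions of the
earlier answers and of $\theta$, $q$ and $k$. We call $c>0$ \emph{attainable} if,
for every sufficiently small $q$, there is a constant $C(q)$ such that for all
$k$ and $n$ some method guarantees
\[
f(x^k)-f^\star\le C(q)\,e^{-c\sqrt q\,k}\,\Delta
\quad\mbox{for all }f\in\mathcal F(\theta,q).
\]
We write $c_b(\theta)$ for the supremum of the attainable constants. It is
nondecreasing in $b$. The number of iterations needed to reach a high accuracy
is inversely proportional to it.

\section{Accelerated methods}

For strongly convex functions the optimal constant is known. The triple momentum
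method \cite{VFL} reduces the distance to the minimizer at the rate
$(1-\sqrt q)^k$, so $c_1(1)\ge2$. Drori and Taylor \cite{DT} proved a matching
lower bound, which is met exactly by the method of \cite{TD}.

Under quadratic growth the fixed restart analysis in \cite{OC} gives
$c=1/(e\sqrt2)\approx0.26$, and that of Necoara, Nesterov and Glineur \cite{NNG}
gives $1/e\approx0.37$. The same argument applied to the optimized gradient
method of Kim and Fessler \cite{KF16,KF18} gives $\sqrt2/e\approx0.52$. Aujol,
Dossal and Rondepierre \cite{ADR} obtained $2-\sqrt2\approx0.59$ with a heavy
ball scheme, and $2/(3\sqrt3)\approx0.38$ is obtained in \cite{ADLR} without
assuming a unique minimizer. Several of these results also cover constrained or
composite problems, which we do not consider. Other work attains the optimal
order without knowing $\mu$ \cite{FQ}, and recently for general growth profiles,
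with lower bounds that match up to constant factors \cite{KVDG}. We know of no
earlier restriction on the constant stronger than $c_1(0)\le2$, which is
inherited from the strongly convex case.

\subsection{Critical damping}

For $\theta\in[0,1]$ and $c>0$ consider the oscillator
\begin{equation}\label{e-osc}
\ddot\chi+c\dot\chi+\theta\chi+(1-\theta)\chi^3=0,
\qquad \chi(0)=1,\quad\dot\chi(0)=0 .
\end{equation}
We call it \emph{under-damped} if $\chi$ reaches zero in finite time, and
\emph{over-damped} otherwise. We show in \S\ref{s-osc} that there is a critical
value $c^\star(\theta)\le2$ such that it is under-damped for $c<c^\star(\theta)$
and over-damped for $c>c^\star(\theta)$. Our main result is the following.

\begin{theorem}\label{t-main}
For every $\theta\in[0,1]$,
\[
c_b(\theta)\le c^\star(\theta)\ \mbox{ for all }b,
\qquad
\lim_{b\to\infty}c_b(\theta)=c^\star(\theta).
\]
Under quadratic growth alone,
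\[
2\sqrt2-2\le c_1(0)\le c^\star(0),\qquad 11/13\le c^\star(0)\le 6/7 .
\]
For $\theta\ge3/5$ we have $c_1(\theta)=c^\star(\theta)=2\sqrt\theta$.
\end{theorem}

The last statement says that a growth parameter up to $5/3$ times the strong
convexity parameter does not improve the optimal rate, to first order in
$\sqrt q$. The lower bound behind Theorem \ref{t-main} holds for every number of
iterations.

\begin{theorem}\label{t-lower}
Let $c>c^\star(\theta)$. There is a $q_0>0$, depending only on $c$ and $\theta$,
with the following property. For all $q\le q_0$, all $k,b\ge1$, all
$n\ge(b+1)k+2$ and every deterministic method with batch size $b$, there is an
$f\in\mathcal F(\theta,q)$ on $\reals^n$ with $\Delta>0$ and
\[
f(x^k)-f^\star\ge\frac{\sqrt q}{12}\,e^{-c\sqrt q\,k}\,\Delta .
\]
\end{theorem}

Take $\theta=0$, $c=0.9$ and $k$ large. Since $\|x^0-x^\star\|^2\le2\Delta/q$,
the theorem shows that (\ref{e-nes}) fails on some function satisfying
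(\ref{e-growth}), whichever deterministic method is used.

\paragraph{Interpretation.}
Let
\[
U(\chi)=\theta\chi^2+(1-\theta)\chi^4/2,
\]
so that the restoring force in (\ref{e-osc}) is $U'/2$. Both bounds depend on the
sign of
\[
\int_0^\infty e^{-cs}\big(\psi'(s)^2-U(\psi(s))\big)\,ds
\]
over profiles $\psi$ that start at zero and stay in $[0,1]$. In the under-damped
regime the reversed trajectory makes this integral negative, and we use $\psi^2$
as the weight sequence of an accelerated run. In the over-damped regime the
integral is never negative. Its first term, viewed as a convex function of
$\psi^2$, then has quadratic growth, and we turn it into a hard instance.

\subsection{Constant momentum}

With one gradient per iteration, the following scheme comes close to
$c^\star(0)$.

\begin{algorithm}[H]
\caption{Constant momentum}\label{a-const}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\reals^n$, $x^1=y^1=x^0-\nabla f(x^0)$ and $\beta=1-(1+c)\sqrt q$
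\FOR{$k=1,2,\ldots$}
\STATE $x^{k+1}=y^k-\nabla f(y^k)$
\STATE $y^{k+1}=x^{k+1}+\beta(x^{k+1}-x^k)+\beta(x^{k+1}-y^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t-const}
Let $0<c<2\sqrt2-2$, and let $q$ be sufficiently small, depending on $c$. Let $f$
be convex and $1$-smooth, with a nonempty set of minimizers $X^\star$, and suppose
that $f(x)-f^\star\ge(q/2)\dist(x,X^\star)^2$ for all $x$. Then Algorithm
\ref{a-const} satisfies
\[
f(x^k)-f^\star\le6(1-c\sqrt q)^{k-1}\Delta,\qquad k\ge1 .
\]
\end{theorem}

The last term in the update is the over-relaxation of \cite{KF16}, which is known
to gain a factor $\sqrt2$ in other settings \cite{PPR}. Accordingly our constant
is $\sqrt2$ times that of \cite{ADR}. Theorem \ref{t-const} does not need a
unique minimizer. Hence, for this larger class as well, the optimal constant with
one gradient per iteration lies between $2\sqrt2-2>0.828$ and $6/7<0.858$.

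\section{Restarting}

\subsection{Staggered restart}

A fixed restart discards all the momentum at once. We instead keep several runs
at different stages, and couple them through a common point $z$. When a run ends,
a new one is started from $z$. Parallel restarted copies were used by Renegar and
Grimmer \cite{RG} to search over unknown parameters. Here all the copies have the
same parameters and differ only in age.

Fix $0<c<c^\star(\theta)$, and let $\ell$ be the first zero of the solution of
(\ref{e-osc}). Define
\[
\psi(s)=0\ \ (s\le0),\qquad
\psi(s)=\chi(\ell-s)\ \ (0\le s\le\ell),\qquad
\psi(s)=1\ \ (s\ge\ell).
\]
Let $K$ be a positive integer, and put $\eta=\ell/K$, $\tau=\sqrt q$,
$\sigma=\theta q$ and $m=(1-\theta)q$. The runs are indexed by all integers $j$.
Their levels $r_j^k$, their weights $\nu_j$ and the weight $B_k$ of the common
point are
\[
r_j^k=\psi(k\tau-j\eta)^2,\qquad \nu_j=e^{cj\eta},\qquad
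B_k=\sum_j\nu_j\big(2\sigma r_j^k+m(r_j^k)^2\big).
\]
The sum converges, since $r_j^k=0$ for large $j$. Run $j$ is \emph{active} at
step $k$ if $r_j^{k+1}>r_j^k$, that is, if $-\tau<k\tau-j\eta<\ell$. Each run
lasts about $\ell\sqrt{L/\mu}$ steps. If $\tau\le\eta$, at most $K+1$ runs are
active at a time, and only these need to be stored.

\begin{algorithm}[H]
\caption{Staggered restart}\label{a-stag}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\reals^n$, $z^0=x^0-\nabla f(x^0)$, and $x_j=z^0$ for all $j$
\FOR{$k=0,1,\ldots$}
\FOR{each active $j$ in parallel, with $r=r_j^k$ and $r_+=r_j^{k+1}$}
\STATE $y_j=z^k+\big((1+\sigma)r/r_++mr\big)(x_j-z^k)$
\STATE $x_j^+=y_j-\nabla f(y_j)$
\STATE $d_j=(r/r_+)(x_j-z^k)-(x_j^+-z^k)$
\STATE $\pi_j=(1+\sigma)(r_+-r)+\sigma r_++mr_+^2$
\STATE replace $x_j$ by $x_j^+$
\ENDFOR
\STATE $z^{k+1}=z^k-B_{k+1}^{-1}\sum_{j\ \mathrm{active}}\nu_j\pi_jd_j$
\ENDFOR
\end{algorithmic}
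\end{algorithm}

\begin{theorem}\label{t-stag}
Let $0<c<c^\star(\theta)$. There is a $K$, depending only on $c$ and $\theta$,
such that for all sufficiently small $q$ and all $f\in\mathcal F(\theta,q)$,
Algorithm \ref{a-stag} has batch size at most $K+1$ and satisfies
\[
f(z^k)-f^\star\le\tfrac12\|z^k-x^\star\|^2
\le\frac{2e^{c\ell}}{q}\,e^{-c\sqrt q\,k}\,\Delta,\qquad k\ge0 .
\]
\end{theorem}

This bounds the number of parallel iterations. For $\theta=0$, Algorithm
\ref{a-const} has the better guarantee when the cost is the total number of
gradients.

\subsection{Adaptive restart}

Both schemes use $q$. We remove this requirement by the familiar device of
guessing the parameter and lowering the guess when a test on the gradient fails
\cite{Nes13,FQ}. To preserve the constant we test rarely and lower the guess
slowly.

Fix either scheme and its constant $c$. There are $C\ge1$ and $q_0\le1/4$,
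depending only on $c$ and $\theta$, with the following property. If the scheme is
run from $x$ for $N$ iterations with a guess $\hat q\le\min(q,q_0)$, its output
$x'$ satisfies
\begin{equation}\label{e-base}
f(x')-f^\star\le(C/\hat q)\,e^{-c\sqrt{\hat q}\,N}\,(f(x)-f^\star).
\end{equation}

\begin{algorithm}[H]
\caption{Adaptive restart}\label{a-adap}
\begin{algorithmic}[1]
\REQUIRE $x=x^0$, $\hat q=q_0$ and an integer $M\ge5$
\LOOP
\STATE $\Lambda=\log(4C/\hat q^2)$
\STATE run the scheme from $x$ with parameter $\hat q$ for
$\lceil(M+1)\Lambda/(c\sqrt{\hat q})\rceil$ iterations, giving $x'$
\STATE if $\|\nabla f(x')\|^2\le e^{-M\Lambda}\|\nabla f(x)\|^2$, set $x=x'$;
otherwise set $\hat q=\hat qM/(M+1)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t-adap}
Suppose that $f$ satisfies the assumptions of the chosen scheme with an unknown
$q\le q_0$. After $k$ iterations in total, the current point of Algorithm
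\ref{a-adap} satisfies
\[
f(x)-f^\star\le q^{-C'}e^{-(1-4/M)c\sqrt q\,k}\,\Delta ,
\]
where $C'$ depends only on $c$, $\theta$ and $M$.
\end{theorem}

Thus every constant attained in Theorem \ref{t-const} or Theorem \ref{t-stag} is
also attained without knowing $\mu$. Staggered restart still uses the ratio
$\theta$. For $\theta=0$ the only function parameter needed is $L$.

\section{Analysis}

\subsection{The two regimes of the oscillator}\label{s-osc}

While $\chi>0$ we have $(e^{ct}\dot\chi)'=-e^{ct}U'(\chi)/2<0$, so $\chi$ is
strictly decreasing. In the under-damped regime it reaches zero with nonzero
speed. In the over-damped regime $(\chi,\dot\chi)\to(0,0)$, because the energy
$\dot\chi^2+U(\chi)$ is dissipated and the origin is the only equilibrium.

In both cases we can write the speed as a function of position,
$-\dot\chi=p(\chi)$. The function $p$ is continuous on $[0,1]$, positive and
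differentiable on $(0,1)$, and $p(1)=0$. Equation (\ref{e-osc}) becomes
$pp'=cp-U'/2$. Let $S=(p^2+U)/c$. Then
\begin{equation}\label{e-S}
cS=p^2+U,\qquad S'=2p,\qquad p'\le c\ \mbox{ on }(0,1).
\end{equation}
The oscillator is under-damped if $S(0)>0$ and over-damped if $S(0)=0$.

\begin{lemma}\label{l-cert}
The oscillator is over-damped if and only if there is a continuously
differentiable function $R$ on $[0,1]$ with $R(0)=0$ and $cR\ge(R'/2)^2+U$.
\end{lemma}

\begin{proof}
In the over-damped regime take $R=S$. Conversely, suppose that $R$ exists and
$S(0)>0$. Wherever $S>R$ we have $p^2=cS-U>(R'/2)^2$, and hence $S'>R'$. So $S-R$
stays positive on $[0,1]$. This contradicts $R(1)\ge U(1)/c=S(1)$.
\end{proof}

A function $R$ that works for $c$ works for all larger values, and $R=\chi^2$
works for $c=2$. We can therefore define $c^\star(\theta)\le2$ as the infimum of
the over-damped values of $c$. We need one consequence of each regime.

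\paragraph{Under-damped.}
The profile $\psi$ satisfies $\psi'=p(\psi)$ for $s>0$. By (\ref{e-S}), the
derivative of $e^{-cs}S(\psi(s))$ is $e^{-cs}(\psi'^2-U(\psi))$. Hence
\begin{equation}\label{e-under}
\int_0^\infty e^{-cs}\big(U(\psi)-\psi'^2\big)\,ds=S(0)>0 .
\end{equation}

\paragraph{Over-damped.}
For $\tau>0$ let $\lambda=1+c\tau$ and $\omega_s=\lambda^{-s}$. For a vector
$a=(a_0,\ldots,a_t)$ define
\[
I_t(a)=c\tau a_0^2+\sum_{s=1}^t\omega_{s-1}(a_s-a_{s-1})^2 .
\]

\begin{lemma}\label{l-chain}
In the over-damped regime,
$I_t(a)\ge(\tau^2/\lambda)\sum_{s=0}^t\omega_sU(a_s)$ for all $a\in[0,1]^{t+1}$.
\end{lemma}

\begin{proof}
By (\ref{e-S}) the function $S(\chi)-c\chi^2$ is concave. So, with
$d=a_s-a_{s-1}$,
\[
S(a_s)-S(a_{s-1})\le2p(a_{s-1})d+cd^2\le\tau p(a_{s-1})^2+(\lambda/\tau)d^2 .
\]
Substituting $p^2=cS-U$ and multiplying by $\tau\omega_s$ gives
\[
\tau\omega_sS(a_s)-\tau\omega_{s-1}S(a_{s-1})
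+(\tau^2/\lambda)\,\omega_{s-1}U(a_{s-1})\le\omega_{s-1}d^2 .
\]
Sum over $s=1,\ldots,t$. Since $S(0)=S'(0)=0$, concavity gives
$S(a_0)\le ca_0^2$. At the other end,
$\tau S(a_t)\ge\tau U(a_t)/c\ge(\tau^2/\lambda)U(a_t)$.
\end{proof}

\subsection{Convergence with staggered restart}

A point $y$ with gradient $g$ \emph{generates} the pair
\[
x=y-g,\qquad h=f(y)-f^\star-\tfrac12\|g\|^2 .
\]
Smoothness gives $f(x)-f^\star\le h$. A minimizer $u$ generates $(u,0)$. If $f$ is
$1$-smooth and $\sigma$-strongly convex, with $0\le\sigma<1$, then any two points
$y,y'$ with gradients $g,g'$ satisfy \cite{THG}
\[
f(y')\ge f(y)+g^T(y'-y)+\tfrac12\|g'-g\|^2
+\frac{\sigma}{2(1-\sigma)}\|y'-y-(g'-g)\|^2 .
\]
For the pairs that they generate, this implies
\begin{equation}\label{e-pair}
h'\ge h+g^T(x'-x)+(\sigma/2)\|x'-x\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t-stag}]
The scheme commutes with translations, so we take $x^\star=0$. Let $(x_j,h_j)$ be
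the latest pair of run $j$. Initially this is the pair generated by $x^0$. For a
run at level $r$ with pair $(x,h)$, put
\[
H=h-(\sigma/2)\|x\|^2,\qquad P=rH-(m/2)\|rx\|^2 .
\]
Since $0\le r\le1$ and $\sigma+m=q$, quadratic growth gives
$P\ge r(h-(q/2)\|x\|^2)\ge0$. We show that
\[
E_k=\sum_j\nu_jP_j+(B_k/2)\|z^k\|^2
\]
is nonincreasing. This potential is modelled on the one in \cite{TD}, with a
curvature $\sigma+mr$ that increases over the life of each run.

\emph{One run.} Consider an active run, drop its index, and write $z=z^k$,
$g=\nabla f(y)$ and $\delta=r_+x^+-rx$. Lines 3--5 of the algorithm give
\[
\delta=(r_+-r)z-r_+d,\qquad
g-\sigma x^+-mrx=(1+\sigma)d-(\sigma+mr)z .
\]
By (\ref{e-pair}), applied at $y$ to the previous pair and to the minimizer,
\[
H^+\le H+(g-\sigma x^+)^T(x^+-x),\qquad H^+\le(g-\sigma x^+)^Tx^+ .
\]
Adding these with weights $r$ and $r_+-r$ gives
$r_+H^+-rH\le(g-\sigma x^+)^T\delta$. Therefore
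\begin{align*}
P^+-P&\le\big((1+\sigma)d-(\sigma+mr)z\big)^T\delta-(m/2)\|\delta\|^2\\
&=\pi\,d^Tz-r_+(1+\sigma+mr_+/2)\|d\|^2
-\big(\sigma(r_+-r)+(m/2)(r_+^2-r^2)\big)\|z\|^2 .
\end{align*}

\emph{All runs.} Inactive runs change neither $P_j$ nor $B_k$. Let
$G=\sum\nu_j\pi_jd_j$, where the sum is over the active runs. Then
\[
(B_{k+1}/2)\|z^{k+1}\|^2=(B_{k+1}/2)\|z\|^2-G^Tz+\|G\|^2/(2B_{k+1}).
\]
When we add the changes in $\nu_jP_j$, the terms in $\|z\|^2$ and $G^Tz$ cancel,
leaving
\[
E_{k+1}-E_k\le\frac{\|G\|^2}{2B_{k+1}}
-\sum_{j\ \mathrm{active}}\nu_jr_j^{k+1}\|d_j\|^2 .
\]
By the Cauchy--Schwarz inequality this is nonpositive, provided that
\begin{equation}\label{e-cond}
\sum_{j\ \mathrm{active}}\nu_j\pi_j^2/r_j^{k+1}\le2B_{k+1} .
\end{equation}

\emph{The choice of $K$.} Let $s_j=k\tau-j\eta$ and
$D_j=(\psi(s_j+\tau)-\psi(s_j))/\tau$. Since
$(r_+-r)/\sqrt{r_+}\le2(\sqrt{r_+}-\sqrt r)$, we have
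$\pi_j/\sqrt{r_+}\le2(1+q)\tau D_j+q$. Also $2\sigma r+mr^2=2qU(\sqrt r)$ and
$\nu_j=e^{ck\tau}e^{-cs_j}$. So (\ref{e-cond}) follows from
\[
\eta\sum_{j\ \mathrm{active}}e^{-cs_j}\big((1+q)D_j+\tau/2\big)^2
\le\eta\sum_je^{-cs_j}U(\psi(s_j+\tau)).
\]
The points $s_j$ form a grid of spacing $\eta$. The function $\psi'$ is bounded,
vanishes outside $[0,\ell]$, and is continuous except for one jump at $0$. As
$\eta\to0$, the two sides therefore converge to $\int e^{-cs}\psi'^2$ and
$\int e^{-cs}U(\psi)$, uniformly in the offset of the grid and in
$\tau\in(0,\eta]$. By (\ref{e-under}) we can fix $K$ so that (\ref{e-cond}) holds
for all $k$ and all $\tau\le\eta$.

\emph{Conclusion.} Let $W=\sum_{j<0}\nu_j$. Initially every run has the same pair
$(z^0,h)$, with $(q/2)\|z^0\|^2\le h\le\Delta$, and $r_j^0=0$ for $j\ge0$. Hence
\[
E_0=\sum_j\nu_jr_j^0\big(h+(\sigma/2)\|z^0\|^2\big)\le2W\Delta .
\]
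The runs with $j\eta\le k\tau-\ell$ have level one, so
$B_k\ge qe^{c(k\tau-\ell)}W$. The theorem follows from
$(B_k/2)\|z^k\|^2\le E_k\le E_0$.
\end{proof}

\subsection{A hard function}

We now prove Theorem \ref{t-lower}. As in the classical lower bounds
\cite{NY,Nes04} and the exact ones \cite{Drori,DT}, we build a function that
reveals one coordinate per iteration, and then hide the coordinates by a
rotation. The new ingredient is the function. It is obtained from the chain $I_t$
by taking the \emph{squares} of its variables as coordinates.

\paragraph{Construction.}
In this construction $c\le3$ is an over-damped value, $\rho\in(1/2,1)$, and
$\tau\le1/9$ is a free parameter. For $x=(x_0,\ldots,x_k)$ we write
$x_s=\sqrt{\omega_s}\,w_s$. Let $\bar x$ be the point with all $w_s=1$, and let
$\mathcal B$ be the box $\{x:0\le w_s\le1\mbox{ for all }s\}$. For
$x\in\mathcal B$ and $t=0,\ldots,k$ define
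\begin{align*}
J_t(a,x)&=I_t(a)+\tau\sum_{s=0}^t\omega_s\big(a_s-\sqrt{w_s}\big)^2,\\
V_t(x)&=\min\{J_t(a,x):a\in\reals^{t+1},\ a_t=\sqrt{w_t}\}.
\end{align*}
The function $V_t$ depends only on $x_0,\ldots,x_t$. Clipping $a$ to $[0,1]$ does
not increase any term of $J_t$, so the minimum is attained in $[0,1]^{t+1}$. The
function $(\sqrt u-\sqrt v)^2=u+v-2\sqrt{uv}$ is convex for $u,v\ge0$. Thus, for
$a\ge0$, $J_t$ is jointly convex and continuous in $(a_0^2,\ldots,a_t^2,x)$. It
follows that $V_t$ is convex and continuous on $\mathcal B$.

Put $\mu_0=\rho\tau^2/(\lambda+2\tau)$ and $q=\mu_0/(1+\mu_0)$. Let
\[
\Phi_t(x)=\rho\max_{s\le t}V_s(x)
+\frac{\theta\mu_0}{2}\big(\|x-\bar x\|^2-\|\bar x\|^2\big)
\]
on $\mathcal B$, and $\Phi_t=+\infty$ outside it. The hard function is the Moreau
envelope
\[
F(y)=\min_x\big(\Phi_k(x)+\tfrac12\|x-y\|^2\big).
\]
It is convex and $1$-smooth, and $\nabla F(y)=y-x$, where $x$ attains the
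minimum.

\begin{lemma}\label{l-class}
The function $F$ belongs to $\mathcal F(\theta,q)$, has minimizer $0$ and minimum
value $0$, and satisfies $F(\bar x)\le3\tau$.
\end{lemma}

\begin{proof}
The function $\sqrt U$ is $\sqrt2$-Lipschitz on $[0,1]$, being the norm of the
vector $(\sqrt\theta\,\chi,\sqrt{(1-\theta)/2}\,\chi^2)$. So for $a,u\in[0,1]$,
the Cauchy--Schwarz inequality gives
\[
\frac{\tau^2}{\lambda}U(a)+\tau(a-u)^2
\ge\frac{\tau^2}{\lambda}U(a)+\frac\tau2\Big(\sqrt{U(u)}-\sqrt{U(a)}\Big)^2
\ge\frac{\tau^2}{\lambda+2\tau}U(u).
\]
With Lemma \ref{l-chain} this yields
$\rho V_k(x)\ge\mu_0\sum_s\omega_sU(\sqrt{w_s})$. Hence, on $\mathcal B$,
\[
\Phi_k(x)\ge\mu_0\sum_s\omega_s
\Big(\theta w_s+\frac{1-\theta}{2}w_s^2+\frac\theta2(w_s^2-2w_s)\Big)
=\frac{\mu_0}{2}\|x\|^2 .
\]
Also $\Phi_k(0)=0$. Therefore $F(0)=0$ and $F(y)\ge(q/2)\|y\|^2$. Since $\Phi_k$
is $\theta\mu_0$-strongly convex, its envelope is strongly convex with parameter
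$\theta\mu_0/(1+\theta\mu_0)\ge\theta q$. Finally, the choice $a=(1,\ldots,1)$
gives $V_t(\bar x)\le c\tau$, so $F(\bar x)\le\Phi_k(\bar x)\le3\tau$.
\end{proof}

\begin{lemma}\label{l-zero}
Let $\tau$ be sufficiently small, depending only on $\rho$. If $y_s=\bar x_s$ for
all $s\ge t$, then $(\nabla F(y))_s=0$ for all $s>t$.
\end{lemma}

\begin{proof}
We may assume that $t<k$. Let $x$ minimize $\Phi_t(x)+\frac12\|x-y\|^2$. Then
$w_s=1$ for $s>t$. If $\Phi_k(x)=\Phi_t(x)$, then $x$ also attains the minimum
that defines $F(y)$, because $\Phi_k\ge\Phi_t$, and the lemma follows.

Whenever $w_s=w_{s+1}=1$, appending $a_{s+1}=1$ to an optimal vector shows that
$V_{s+1}(x)\le V_s(x)$. So it remains to prove that $V_{t+1}(x)\le V_t(x)$ when
$w_t<1$. Write $u=\sqrt{w_t}$ and $\delta=1-u>0$, and let $a\in[0,1]^{t+1}$ attain
$V_t(x)$.

\emph{A perturbation.} Let $\varphi_s=(1-\sqrt\tau)^{t-s}$ for $s\le t$. Since
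$\lambda(1-\sqrt\tau)\le1$, we have
$\sum_s\omega_s\varphi_s^2\le\omega_t/\sqrt\tau$. Since
$\varphi_s-\varphi_{s-1}=\sqrt\tau\,\varphi_s$, it follows that
\[
Q:=I_t(\varphi)+\tau\sum_s\omega_s\varphi_s^2
\le4\tau\sum_s\omega_s\varphi_s^2\le4\sqrt\tau\,\omega_t .
\]
The function $J_t(\cdot,x)$ is quadratic, and its partial derivatives in
$a_0,\ldots,a_{t-1}$ vanish at $a$. Let $\Gamma$ be its partial derivative in
$a_t$. Then for all real $\epsilon$,
\begin{equation}\label{e-exp}
J_t(a+\epsilon\varphi,x)=V_t(x)+\Gamma\epsilon+Q\epsilon^2 .
\end{equation}

\emph{Optimality of $x$.} Let $x'$ be obtained from $x$ by raising $w_t$ to some
$w'\in(w_t,1]$. This leaves $V_s$ unchanged for $s<t$, and it decreases both
$\|x-\bar x\|$ and $\|x-y\|$. Optimality of $x$ therefore gives
\begin{equation}\label{e-opt}
\frac{\omega_t}{2}\big((1-w_t)^2-(1-w')^2\big)\le\rho\big(V_t(x')-V_t(x)\big).
\end{equation}
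We use this twice.

First take $w'=1$, and bound $V_t(x')$ using the vector with entries
$\max(a_s,\varphi_s)$. Its value of $I_t$ is at most $I_t(a)+I_t(\varphi)$. Each
term $(a_s-\sqrt{w_s})^2$ with $s<t$ increases by at most $\varphi_s^2$, and the
term with $s=t$ is zero. So $V_t(x')\le V_t(x)+Q$, and (\ref{e-opt}) gives
\begin{equation}\label{e-small}
\delta^2\le(1-w_t)^2\le8\sqrt\tau .
\end{equation}
Next take $w'=(u+\epsilon)^2$ with $\epsilon\downarrow0$. We have
$V_t(x')\le J_t(a+\epsilon\varphi,x')\le J_t(a+\epsilon\varphi,x)$. Comparing the
terms of first order in (\ref{e-exp}) and (\ref{e-opt}) gives
\begin{equation}\label{e-slope}
\rho\Gamma\ge2\omega_tu(1+u)\delta .
\end{equation}

\emph{The comparison.} We bound $V_{t+1}(x)$ using the vector $a-\delta\varphi$
followed by $a_{t+1}=1$. Its last increment is $2\delta$. By (\ref{e-exp}) and
(\ref{e-slope}),
\[
V_{t+1}(x)-V_t(x)\le-\Gamma\delta+Q\delta^2+4\omega_t\delta^2
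\le-\omega_t\delta^2\Big(\frac{2u(1+u)}{\rho}-4-4\sqrt\tau\Big).
\]
By (\ref{e-small}), the last bracket tends to $4/\rho-4>0$ as $\tau\to0$,
uniformly in $k$, $t$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-lower}]
Choose $c'$ with $c^\star(\theta)<c'<\min(c,3)$, and $\rho\in(1/2,1)$ with
$c'/\sqrt\rho<c$. Carry out the construction with $c'$ in place of $c$. The
parameter $q$ is continuous in $\tau$, and $q/\tau^2\to\rho$ as $\tau\to0$. So
every sufficiently small $q$ arises from a $\tau$ for which Lemma \ref{l-zero}
holds, $\tau\le2\sqrt q$, and $c'\tau\le c\sqrt q$.

We may assume that the method starts at $0$. For a matrix $E$ with orthonormal
columns $e_0,\ldots,e_k\in\reals^n$, let
\[
f(y)=F(\bar x+E^Ty)+(q/2)\|y-EE^Ty\|^2 .
\]
By Lemma \ref{l-class}, $f\in\mathcal F(\theta,q)$, $f^\star=0$ and
$0<\Delta\le3\tau$.

We choose the columns as the method runs. When it has named its queries for
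iteration $j$, we choose $e_{j-1}$ orthogonal to all the queries so far and to the
earlier columns. At the end we choose $e_k$ orthogonal to the output as well. This
is possible because $n\ge(b+1)k+2$. A query $y$ of iteration $j$ then has
$e_s^Ty=0$ for all $s\ge j-1$. By Lemma \ref{l-zero}, $f(y)$ and $\nabla f(y)$
depend only on $y$ and $e_0,\ldots,e_{j-1}$. So each answer can be given before
the later columns are chosen, and it agrees with the final function.

The output satisfies $e_k^Tx^k=0$. Hence
\[
f(x^k)\ge\frac q2\,\omega_k\ge\frac{q}{6\tau}\,e^{-c'\tau k}\Delta
\ge\frac{\sqrt q}{12}\,e^{-c\sqrt q\,k}\Delta .\qedhere
\]
\end{proof}

\subsection{Convergence with constant momentum}

\begin{proof}[Proof of Theorem \ref{t-const}]
Let $\gamma=1-\beta$, $\alpha=1+2\beta/\gamma$ and $r=c\sqrt q$. Drop the index
$k$, and mark the next iterate by a plus. Let $(x,h)$ be the current pair, and put
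$g=\nabla f(y)$, $v=(x-y)/\gamma$ and $z=x-v$. The scheme reads
\[
x^+=x-\gamma v-g,\qquad v^+=\beta v+(\alpha-1)g,\qquad z^+=z-\alpha g .
\]
Define
\[
V=\tfrac12\|v\|^2,\qquad D=\tfrac12\dist(z,X^\star)^2,\qquad
N=\inf_{u\in X^\star}v^T(x-u)-V .
\]
We have $v^T(x-u)-V=\frac12\|x-u\|^2-\frac12\|z-u\|^2$. Taking $u$ to be the
projection of $x$ onto $X^\star$ and using growth, we obtain
\begin{equation}\label{e-DN}
D+N\le\tfrac12\dist(x,X^\star)^2\le h/q .
\end{equation}

By (\ref{e-pair}) with $\sigma=0$, we have $h^+\le h+g^T(x^+-x)$, and
$h^+\le g^T(x^+-u)$ for every $u\in X^\star$. Expanding the squares, and using
$x^+=z+\beta v-g$, gives
\begin{align*}
h^+&\le h-\gamma\,g^Tv-\|g\|^2,\\
D^++\alpha h^+&\le D+\alpha\beta\,g^Tv+\tfrac12\alpha(\alpha-2)\|g\|^2,\\
-N^++(\alpha-1)h^+&\le-\beta N+\beta\gamma V+\alpha\beta\,g^Tv
+\tfrac12(\alpha-1)^2\|g\|^2,\\
V^+&=\beta^2V+(\alpha-1)\beta\,g^Tv+\tfrac12(\alpha-1)^2\|g\|^2 .
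\end{align*}
For the second line we take $u$ to be the projection of $z$. For the third we use
$(v^+)^T(x^+-u)\ge\beta v^T(x^+-u)+(\alpha-1)h^+$ and take the infimum over $u$.
Initially $v=0$ and $N=0$, so the third line also shows that $N$ stays finite.

Add the four lines with weights $a$, $1$, $c$ and $w$, where
\[
w=\frac{c\beta\gamma}{1-r-\beta^2},\qquad
a=\frac{\alpha-1}{2}\big((1+c)\alpha+w(\alpha-1)\big).
\]
Both are positive for small $q$. Since $\gamma(\alpha-1)=2\beta$, the coefficient
of $g^Tv$ vanishes. The coefficient of $\|g\|^2$ is
$-(\alpha+c(\alpha-1))/2<0$. Put $A=a+\alpha+c(\alpha-1)$ and
$E=Ah+D-cN+wV$. Using $c(\gamma-r)=r$ and then (\ref{e-DN}), we find
\begin{align*}
E^+&\le ah+r(D+N)+(1-r)(D-cN+wV)\\
&\le(a+r/q)h+(1-r)(D-cN+wV).
\end{align*}
Thus $E^+\le(1-r)E$, provided that $r(A+1/q)\le\alpha+c(\alpha-1)$.

As $q\to0$,
\[
\sqrt q\,\alpha\to\frac2{1+c},\qquad w\to\frac{c(1+c)}{2+c},\qquad
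qA\to\frac4{2+c}.
\]
After multiplication by $\sqrt q$, the two sides of the required inequality tend
to $c(6+c)/(2+c)$ and $2$. The first limit is smaller exactly when
$c^2+4c-4<0$, that is, when $c<2\sqrt2-2$. So the inequality holds for small $q$.

For small $q$ we also have $c+1/2\le qA\le2$. By (\ref{e-DN}),
$E\ge(A-c/q)h\ge h/(2q)$ at every step, while initially
$E\le(A+1/q)h\le3\Delta/q$. The theorem follows from $f(x)-f^\star\le h$.
\end{proof}

\subsection{Convergence with adaptive restart}

\begin{proof}[Proof of Theorem \ref{t-adap}]
Smoothness gives $\|\nabla f(x)\|^2\le2(f(x)-f^\star)$. Convexity gives
$f(x)-f^\star\le\|\nabla f(x)\|\dist(x,X^\star)$, so by growth
$f(x)-f^\star\le(2/q)\|\nabla f(x)\|^2$. Together with (\ref{e-base}), these show
that the test succeeds whenever $\hat q\le q$. Hence $\hat q\ge qM/(M+1)$ at all
times.

One pass of the loop, including the test, takes at most
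$(M+3)\Lambda/(c\sqrt{\hat q})$ iterations, because $\Lambda\ge1$ and
$c\sqrt{\hat q}\le1$. A successful pass lowers $\log\|\nabla f(x)\|^2$ by at least
$M\Lambda$. The decrease per iteration is therefore at least
\[
\frac{M}{M+3}\,c\sqrt{\hat q}\ge(1-4/M)\,c\sqrt q .
\]
A failed pass leaves $x$ unchanged. The guesses used in the failed passes form a
geometric sequence that stays above $q$. So the failed passes, the unfinished pass
and the first gradient evaluation take $k_0=O(q^{-1/2}\log(1/q))$ iterations in
total. We conclude that
\[
f(x)-f^\star\le(4/q)\,e^{-(1-4/M)c\sqrt q\,(k-k_0)}\Delta ,
\]
which has the stated form.
\end{proof}

\section{Examples}

In this section we estimate the critical damping in two cases, and complete the
proof of Theorem \ref{t-main}. Throughout, $s=\sqrt{1-\chi^2}$.

\subsection{Quadratic growth alone}\label{s-ex0}

Let $\theta=0$. Given $c$, put $\beta=3/c-4c$ and $\alpha=\beta+c$, and consider
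\[
R=\frac{2\alpha}{3}(1-s^3)-\frac\beta2(1-s^4).
\]
As a function of $\chi$, it satisfies $R(0)=0$, $R(1)=1/(2c)$ and
$R'/2=\chi(\alpha s-\beta s^2)$. Direct expansion gives
\[
cR-(R'/2)^2-U=s^2(1-s)^2
\Big[(1-\alpha^2)(1-s)+(15c^2-11)s-\beta^2s(1-s)\Big].
\]
For $c=6/7$ the bracket equals $(27-24s+s^2)/196$, which is positive on $[0,1]$.
Lemma \ref{l-cert} gives $c^\star(0)\le6/7$.

For $c=11/13$ we have $\alpha=144/143$, $\beta=23/143$ and $15c^2<11$. So the
bracket is negative, and $R'\ge0$. Suppose that the oscillator were over-damped.
Then $p\le c\chi$, so $p'=c-\chi^3/p\le c-\chi^2/c$, and integrating twice gives
$S\le c\chi^2-\chi^4/(6c)$. On the other hand,
\[
R=c\chi^2-\frac{5c^2-3}{4c}\chi^4+O(\chi^6).
\]
Since $15c^2<11$, it follows that $R>S$ for small $\chi>0$. Wherever $R>S$ we have
$(R'/2)^2\ge cR-U>p^2$, so $R-S$ is increasing there. This contradicts
$R(1)=S(1)$. Hence $c^\star(0)\ge11/13$.

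\subsection{Growth slightly above strong convexity}\label{s-ex1}

Let $\theta\ge3/5$, so that $U\le\theta(\chi^2+\chi^4/3)$. Take $c=2\sqrt\theta$
and $R=(2\sqrt\theta/3)(1-s^3)$. Then
\[
cR-(R'/2)^2-U\ge(2\theta/3)\,s^2(1-s)^2\ge0 ,
\]
so $c^\star(\theta)\le2\sqrt\theta$ by Lemma \ref{l-cert}. The triple momentum
method \cite{VFL}, tuned to the strong convexity parameter $\theta q$, reduces the
distance to the minimizer at the rate $(1-\sqrt{\theta q})^k$, up to a factor
depending only on $\theta q$. Hence $c_1(\theta)\ge2\sqrt\theta$.

\begin{proof}[Proof of Theorem \ref{t-main}]
Letting $k\to\infty$ in Theorem \ref{t-lower} gives
$c_b(\theta)\le c^\star(\theta)$ for every $b$. By Theorem \ref{t-stag}, every
$c<c^\star(\theta)$ is attainable for some $b$, which gives the limit. Theorem
\ref{t-const} gives $c_1(0)\ge2\sqrt2-2$. The remaining statements follow from
\S\ref{s-ex0} and \S\ref{s-ex1}.
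\end{proof}

\section{Summary}

We have determined the optimal constant in the linear rate of deterministic
parallel gradient methods under quadratic growth around a unique minimizer, in
the limit of large dimension, batch size and condition number. It is the critical
damping of a cubic oscillator, and it is less than half of the constant for
strongly convex functions. Staggered restart approaches it, and an adaptive test
removes the need to know the growth parameter.

We have not determined the constant $c_1(\theta)$ for one gradient per iteration
when $\theta<3/5$. For $\theta=0$ it lies between $2\sqrt2-2$ and $6/7$, and we do
not know whether it equals $c^\star(0)$. When the minimizer need not be unique,
the same two bounds hold for every batch size, and the exact constants are open.

\end{document}
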